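# The Spiral Optimization Algorithm With Constant Settings: Convergence Without Step-Rate Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—The spiral optimization (SPO) algorithm moves its search points along spirals around the best of them. If all points share one constant contracting setting, it can stop at a nonstationary point. The convergence theory of Tamura and Yasuda therefore switches the step rate according to success and failure. This paper shows that no such control is needed when the points have different settings. In every even dimension $n$, we give rotation matrices, two constant step rates below one, and initial placements for $O(n)$ points, all independent of the objective. Odd dimensions require one extra variable. On any continuously differentiable function with a compact initial level set, the resulting deterministic search cannot converge prematurely: if its steps tend to zero, so does the gradient. The steps do tend to zero for every strictly convex function of this class and, for almost every choice of the rates, for almost every function of the class. On smooth strongly convex functions with condition number $\kappa$, convergence is linear, with $\tilde O(n\kappa^2)$ iterations per digit. The absolute constants are not of practical size.**

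***Index Terms*—Direct search, linear convergence, premature convergence, spiral optimization (SPO) algorithm, swarm dynamics.**

## I. Introduction

The spiral optimization (SPO) algorithm of Tamura and Yasuda [2] repeats a single operation: every search point is rotated about the best point and drawn toward it. Its premise is that this motion is, by itself, a sound way to optimize.

The existing theory does not establish that premise. With the conventional constant step rates [2], [3], the points contract on a fixed schedule, whether or not a stationary point is near. To obtain $\liminf_k\|\nabla f(x^\star(k))\|=0$ for the best points $x^\star(k)$, Tamura and Yasuda [1] suspend the contraction for $2n$ iterations after each success. This rule is modeled on pattern search [4]. Similar feedback underlies the convergence and complexity theory of direct search [5], [6].

The same issue arises for other swarm methods. Schmitt and Wanka [7] proved that particle swarm optimization (PSO) finds local optima in one dimension, by showing that a potential of the swarm grows on a slope. In higher dimensions, the swarm can flatten and stagnate [8], and the guarantees in [7] and [9] use additional random moves. Recent analyses of PSO and consensus-based optimization [10], [11] also rely on noise, and reach an accuracy that depends on the parameters.

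This paper asks whether fixed, deterministic, strictly contracting spirals suffice. We use the generalization mentioned, but not analyzed, in [1, Remark 1], in which each point has its own setting. The algorithm then has no counter and no adjustable step size, and it draws no random numbers while running. Its state consists only of the search points, one of which is marked as the best. For suitable settings and initial points, and for objectives with a compact initial level set, we prove the following.

1. Premature convergence is impossible on every $C^1$ function (Theorem 1).
2. The whole gradient sequence tends to zero for strictly convex $C^1$ functions and, with generic step rates, for almost every $C^1$ function. With a sufficient-decrease test, this holds for every $C^1$ function (Theorem 2).
3. Convergence is linear on smooth strongly convex functions. The settings use neither the condition number nor the distance to the solution (Theorem 3).

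The strategy of proving growth on a slope comes from [7]. The new ingredient is a mechanism that forces this growth along every trajectory, in arbitrarily high dimension, although each spiral is a contraction.

Section II defines the algorithm, and Section III states the conditions and theorems. Section IV analyzes the dynamics independently of the objective. Section V proves convergence, and Section VI constructs the settings.

We write $\|\cdot\|$ for the Euclidean norm and $\mathrm i$ for the imaginary unit. Logarithms have base 2. The symbols $C$, $c$, and $O(\cdot)$ involve only absolute constants, and $\tilde O$ hides powers of $\log(n\kappa)$. The initial level set is $\mathbb L=\{x\mid f(x)\le f(x^\star(0))\}$.

## II. Definition of the SPO Algorithm

### A. SPO Algorithm With Constant Settings

We minimize $f:\mathbb R^n\to\mathbb R$ using $m$ search points.

**Algorithm 1**

- **Step 0.** Fix a rate $r_i\in(0,1)$ and a rotation matrix $R_i$ for each $i=1,\dots,m$.
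- **Step 1.** Place the points $x_i(0)$. Take the best one as the center $x^\star(0)$, and set $k=0$.
- **Step 2.** Move every point by
$$x_i(k+1)=x^\star(k)+r_iR_i\big(x_i(k)-x^\star(k)\big).\tag{1}$$
- **Step 3.** If the best new point is strictly better than $x^\star(k)$, it becomes $x^\star(k+1)$. Otherwise keep the center. Increase $k$ and return to Step 2.

Ties between best points are resolved in favor of the smallest index. The center is always one of the search points, since (1) leaves it fixed. We denote its index by $i(k)$.

Define the *offsets* $u_i(k)=x_i(k)-x^\star(k)$ and the *steps* $s(k)=x^\star(k)-x^\star(k-1)$. Then
$$u_i(k+1)=r_iR_iu_i(k)-s(k+1),\qquad u_{i(k)}(k)=0.\tag{2}$$

### B. Failure of the Conventional Settings

Suppose that all points share one setting $(r,R)$. Every distance between two points is then multiplied by $r$ at each iteration [1, (5)]. If the initial diameter is $d_0$, the center travels at most $rd_0/(1-r)$.

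Thus, even for $f(x)=\|x-a\|^2$, the center converges to a nonstationary point whenever $a$ is far enough away. Different settings are necessary for the results below.

## III. Convergent Constant Settings

### A. Clues to Convergence

The motion itself must provide three properties.

- *Point 1:* The swarm grows when it is small and lies on a slope.
- *Point 2:* The swarm never flattens so much that it cannot detect the slope.
- *Point 3:* The center does not keep taking long steps of negligible benefit.

The following picture motivates the design. Two points turn slowly in opposite senses and hardly contract. When one of them overtakes the center, the center jumps almost along a level set. Points that turn through a right angle convert part of this jump into a downhill step. That step leaves the slow points farther behind, so the next jump is longer.

Using many such pairs provides Point 2. One point that does not turn at all provides Point 3 for strictly convex functions.

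### B. Conditions

Assume that $n$ is even; Remark 1 treats odd $n$. Let $\mathcal J$ be a finite list of real $n\times n$ matrices, arranged in pairs $J,-J$, such that
$$J^\top=-J,\qquad J^2=-I_n.$$
Each $J$ rotates $n/2$ orthogonal planes through a right angle. The matrix $e^{\theta J}=\cos\theta\,I_n+\sin\theta\,J$ rotates them through $\theta$.

**Condition 1:** For each $J\in\mathcal J$, there is a *slow point* $x_J$ with setting $(\rho,e^{\theta J})$ and a *fast point* with setting $(r,J)$. One further fast point $z$, the *radial point*, has setting $(r,I_n)$. Thus $m=2|\mathcal J|+1$. The slow points are numbered first.

For $g,u\in\mathbb R^n$, define
$$w_J(g,u)=g^\top u-\mathrm i\,g^\top Ju.$$
Since $u$ and $Ju$ are orthogonal and have equal length,
$$|w_J(g,u)|\le\|g\|\|u\|,\qquad w_J(g,e^{\varphi J}u)=e^{\mathrm i\varphi}w_J(g,u).\tag{3}$$

**Condition 2:** The initial slow points do not all coincide, and each fast point starts at the position of a slow point. There is $\beta\in(0,1]$ such that, for all $g,a,b\in\mathbb R^n$,
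$$\max_J\big|w_J\big(g,x_J(0)+a+Jb\big)\big|\ge\beta\|g\|\max_J\|x_J(0)+a+Jb\|.\tag{4}$$

This condition is invariant under translation and scaling. The swarm may therefore start anywhere and be arbitrarily small.

**Condition 3:** Let $\delta\in(0,1/10]$ be the absolute constant fixed in Lemma 4. Choose a multiple $N$ of 4 with $N\ge\delta^{-1}\log(2/\beta)$, and set
$$\theta=\frac{2\pi}{N},\qquad 1-\frac{\delta}{N}\le\rho\le1-\frac{\delta}{2N},\qquad \frac1{50}\le r\le\frac1{40}.$$

Section VI realizes these conditions with $m=O(n)$, $\beta\ge c/\sqrt n$, and $N=O(\log n)$.

### C. Main Theorems

All three theorems assume Conditions 1–3. Let $S(k)$ be the largest distance from the center to a slow point.

**Theorem 1:** Let $f\in C^1(\mathbb R^n)$ and let $\mathbb L$ be compact. If $s(k)\to0$, then
$$\lim_{k\to\infty}\nabla f(x^\star(k))=0.\tag{5}$$
In particular, the center cannot converge to a nonstationary point.

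**Theorem 2:** Let $f\in C^1(\mathbb R^n)$ and let $\mathbb L$ be compact. Then $s(k)\to0$ and (5) holds in each of the following cases.

1. The function $f$ is strictly convex.
2. The pair $(r,\rho)$ lies outside a null set depending only on $\mathcal J$ and $N$, and
$$f(x)=f_0(x)+e^{-\|x\|^2}P(x).$$
Here $f_0\in C^1(\mathbb R^n)$ is arbitrary, and $P$ is a polynomial of degree at most $nm+1$ whose coefficient vector lies outside a null set. This second null set depends on $f_0$ and the settings, but not on the initial points.
3. Step 3 is changed so that it compares the values $f(x_i(k+1))+\tau\|x_i(k+1)-x^\star(k)\|^2$, for a fixed $\tau>0$.

Case 2 is what we mean by "almost every function," following the notion of prevalence [12].

**Theorem 3:** Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $x_\sharp$. Put $\kappa=L/\mu$ and
$$E=\max_i f(x_i(0))-f(x_\sharp)+\mu S(0)^2.$$
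Then, for every $k\ge0$,
$$f(x^\star(k))-f(x_\sharp)\le K^2E\,e^{-(k-K_0)/K},\tag{6}$$
where
$$K=\frac{CN^7\kappa^2}{\beta^2}\log\frac{2\kappa}{\beta},\qquad K_0=CN\log\Big(2+\frac{\|x^\star(0)-x_\sharp\|}{S(0)}\Big).$$

**Remark 1:** For odd $n$, run the algorithm on $f(x)+t^2$ in $\mathbb R^{n+1}$. This preserves compactness of level sets, strict convexity, and smooth strong convexity. The theorems then apply with the dimension and constants of the extended function. In case 2 of Theorem 2, it is still enough to perturb $f$ alone, as noted in the proof.

## IV. Analysis of Dynamics

The results of this section hold for *any* sequence of center indices with $i(0)$ slow. In Algorithm 1, $i(0)$ is slow by Condition 2 and the rule for ties.

Let $F(k)$ be the largest distance from the center to a fast point. If $i(k+1)$ is fast, (2) gives
$$\|s(k+1)\|\le rF(k),\qquad F(k+1)\le2rF(k).\tag{7}$$

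The first lemma shows that the slow points determine the size of the swarm, and that this size cannot collapse suddenly.

**Lemma 1:** For every $k$,
$$F(k)\le5S(k),\qquad\|s(k+1)\|\le S(k),$$
$$\tfrac14S(k)\le S(k+1)\le\rho S(k)+\|s(k+1)\|.$$
In particular, $S(k)>0$, and $S(k)\to0$ if and only if $s(k)\to0$.

*Proof:* The upper bound on $S(k+1)$ follows from (2). We prove the other bounds together with the claim that $F\le4S$ whenever the center is slow. This claim holds at iteration 0.

Suppose that $i(k)$ is slow and $F(k)\le4S(k)$. Let $t\ge0$ be such that $i(k+1),\dots,i(k+t)$ are all fast, and put $B=\rho^tS(k)$. By (7),
$$F(k+t)\le4(2r)^tS(k)\le4B.$$
By (2) and (7), each slow offset $u_J(k+t)$ differs from $\rho^te^{t\theta J}u_J(k)$ by at most
$$\sum_{j=1}^t\rho^{t-j}\,4r(2r)^{j-1}S(k)\le\frac{4r}{\rho-2r}B\le\frac B8.$$
Hence $7B/8\le S(k+t)\le9B/8$, and the slow point with index $i(k)$ is within $B/8$ of $x^\star(k+t)$. It follows that $F(k+t)\le5S(k+t)$, and then that $\|s(k+t+1)\|\le\rho S(k+t)$.

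After the next update, two slow points are at least $\rho(7B/8-B/8)$ apart. Whichever point becomes the center,
$$S(k+t+1)\ge\tfrac38\rho B\ge\tfrac14S(k+t).$$
Finally,
$$F(k+t+1)\le4rB+\tfrac98\rho B\le\tfrac54\rho B\le4S(k+t+1).$$
The claim therefore holds again at the next slow center, which completes the induction. ∎

Define the *amplitude* of the swarm relative to $g$ by
$$A_g(k)=\max_J|w_J(g,u_J(k))|.$$
The next lemma establishes Point 2.

**Lemma 2:** For all $g$ and $k$,
$$\beta\|g\|S(k)\le A_g(k)\le\|g\|S(k).$$

*Proof:* For any vector $s$, we have $e^{-\varphi J}s=(\cos\varphi)s-J(\sin\varphi)s$. Induction using (2) therefore gives
$$u_J(k)=\rho^ke^{k\theta J}\big(x_J(0)+a_k+Jb_k\big),$$
where $a_k$ and $b_k$ do not depend on $J$. Apply (3) and (4). ∎

We turn to Point 1. Fix $g$ and abbreviate
$$w_J(k)=w_J(g,u_J(k)),\quad h(k)=-g^\top s(k),\quad e_J(k)=g^\top Js(k),\quad\lambda=\rho e^{\mathrm i\theta}.$$
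If $g$ is the gradient, $h$ measures downhill motion of the center and $e_J$ measures sideways motion. For each pair of slow points, put
$$\xi_J=\tfrac12(w_J+w_{-J}),\qquad\chi_J=\tfrac12(w_J-w_{-J}).$$
By (2) and (3), $w_J(k)=\lambda w_J(k-1)+h(k)+\mathrm ie_J(k)$. Since $e_{-J}=-e_J$, the two kinds of motion separate:
$$\xi_J(k)=\lambda\xi_J(k-1)+h(k),\qquad\chi_J(k)=\lambda\chi_J(k-1)+\mathrm ie_J(k).\tag{8}$$
Summing the first identity gives
$$\sum_{j=k+1}^{k'}h(j)=\xi_J(k')-\xi_J(k)+(1-\lambda)\sum_{j=k}^{k'-1}\xi_J(j).\tag{9}$$

In Lemma 3 and the proof of Lemma 4, the constants in $O(\cdot)$ do not depend on $\delta$. Note that $N\ge1/\delta$ and $\theta\le2\pi\delta$.

**Lemma 3:** Let $\eta\ge0$. Suppose that $g^\top u_i(k)\ge-\eta$ for all search points throughout an interval of iterations. The following inequalities hold within that interval.

1. $\operatorname{Re}\xi_J(k)\ge-\eta$ and $|\operatorname{Re}\chi_J(k)|\le\operatorname{Re}\xi_J(k)+\eta$.
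2. If $k-1$ and $k+1$ lie in the interval, then $r|e_J(k)|\le h(k+1)+2\eta$.
3. If $N\le t\le4N$, then
$$\operatorname{Im}\xi_J(k+t)\ge(1-O(\delta))|\xi_J(k)|-O(N\eta).$$

*Proof:* Part 1 follows from $\operatorname{Re}(\xi_J\pm\chi_J)\ge-\eta$.

For part 2, let $u$ be the offset of the fast point with rotation $J$. Two applications of (2) give
$$u(k+1)+r^2u(k-1)=-s(k+1)-rJs(k).$$
Taking the inner product with $g$ yields $h(k+1)-re_J(k)\ge-2\eta$. The fast point with rotation $-J$ gives the other sign.

For part 3, first note that $h(j)\ge-\eta$, since the previous center has offset $-s(j)$. By part 1, $\xi_J(k)$ is within $\eta$ of the closed right half-plane. Hence some integer $t_0\in[0,N/2]$ satisfies
$$\operatorname{Im}\big(e^{\mathrm it_0\theta}\xi_J(k)\big)\ge\cos\theta\,|\xi_J(k)|-2\eta.$$
Since $0\le\operatorname{Im}\lambda^j\le1$ for $0\le j\le N/2$, (8) gives
$$\operatorname{Im}\xi_J(k+t_0)\ge\rho^{t_0}\cos\theta\,|\xi_J(k)|-(t_0+2)\eta.$$
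At each later iteration, (8) and part 1 give
$$\operatorname{Im}\xi_J(j+1)\ge\rho\cos\theta\,\operatorname{Im}\xi_J(j)-\eta.$$
The result follows because $(\rho\cos\theta)^{4N+1}=1-O(\delta)$. ∎

The next lemma is the core of the paper. It states that the swarm must grow as long as the center is nearly its lowest point for a fixed linear function.

**Lemma 4:** If $\delta$ is a sufficiently small absolute constant, there are absolute constants $c_1\in(0,1)$ and $C_1\in\mathbb N$ with the following property. Put $T=C_1N$. If $g\ne0$ and
$$g^\top u_i(j)\ge-\frac{c_1}{N}A_g(k)\qquad(1\le i\le m,\ k\le j\le k+T),\tag{10}$$
then $A_g(j)>4A_g(k)$ for some $j\in(k,k+T]$.

*Proof:* Shift time and scale $g$ so that $k=0$ and $A_g(0)=1$. Put $\eta=c_1/N$, and suppose that $A_g\le4$ on $[0,T]$. Define
$$M(k)=\max_J|\xi_J(k)|\le A_g(k).$$
We show that $M$ must exceed 4.

*Step 1: $M$ is bounded below at some early iteration.* Let $M_0=\max_{0\le k\le N}M(k)$. Since $|1-\lambda|=O(1/N)$, (9) and Lemma 3(2) give
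$$\sum_{j=1}^{N/4}|e_J(j)|=O(M_0+N\eta).$$
Therefore, by (8),
$$\chi_J(N/4)=\mathrm i\rho^{N/4}\chi_J(0)+O(M_0+N\eta).$$
Lemma 3(1), applied at iterations $0$ and $N/4$, now bounds both the real and the imaginary part of $\chi_J(0)$ by $O(M_0+N\eta)$. Thus $1=A_g(0)=O(M_0+N\eta)$.

There is consequently an absolute $c_0\in(0,1)$, independent of $\delta$, such that $N\eta\le c_0$ implies $M_0\ge c_0$. We take $c_1=c_0\delta$.

It remains to prove that
$$M(k)\ge c_0,\quad k+4N\le T\quad\Longrightarrow\quad M(k+4N)\ge(1+\delta)M(k).\tag{11}$$
Indeed, if $C_1$ is large enough, repeated use of (11) gives $M>4$.

Suppose that (11) fails. Shift time and scale $g$ again, so that
$$M(0)=1,\qquad M(4N)<1+\delta.$$
On $[0,4N]$, we now have $A_g\le4/c_0$, and Lemma 3 applies with $N\eta\le\delta$.

*Step 2: The center descends at an almost constant speed.* Applying Lemma 3(3) between $k$ and $4N$ gives
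$$|\xi_J(k)|\le1+O(\delta)\qquad(J\in\mathcal J,\ 0\le k\le3N).$$
Choose $J_0$ with $|\xi_{J_0}(0)|=1$. The same lemma gives $\operatorname{Im}\xi_{J_0}\ge1-O(\delta)$ on $[N,3N]$. Hence $|\xi_{J_0}-\mathrm i|^2=O(\delta)$ there.

For any $J$, the difference $d=\xi_J-\xi_{J_0}$ satisfies $d(k+1)=\lambda d(k)$. By Lemma 3(1), $\operatorname{Re}d\ge-O(\sqrt\delta)$ on $[N,3N]$. Evaluating at $N$, $5N/4$, $3N/2$, and $7N/4$, which are a quarter turn apart, gives $d(N)=O(\sqrt\delta)$. Thus
$$\xi_J(k)=\mathrm i+O(\sqrt\delta)\qquad(J\in\mathcal J,\ N\le k\le3N).\tag{12}$$
Since $1-\lambda=-\mathrm i\theta+O(\delta\theta)$, (9) yields
$$\sum_{j=k+1}^{k'}h(j)=\theta(k'-k)+O(\sqrt\delta)\qquad(N\le k<k'\le3N).\tag{13}$$

*Step 3: No slow point is the center during $[N,2N]$.* Suppose that $x_J$ is the center at an iteration $k\in[N,2N]$. Then $w_J(k)=0$, so (12) gives $\chi_J(k)=-\mathrm i+O(\sqrt\delta)$.

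Let $t=\lceil\delta^{1/4}/\theta\rceil$. Then $t\theta=\delta^{1/4}+O(\delta)$ and $t+1\le N$. By Lemma 3(2) and (13),
$$\sum_{j=k+1}^{k+t}|e_J(j)|=O(\delta^{1/4}).$$
Also, $|\operatorname{Re}(\mathrm i\lambda^l)|\le t\theta$ for $0\le l<t$. Iterating (8) and taking real parts, we obtain
$$\operatorname{Re}\chi_J(k+t)=\rho^t\sin(t\theta)+O(\sqrt\delta)=\delta^{1/4}+O(\sqrt\delta).$$
However, Lemma 3(1) and (12) give $|\operatorname{Re}\chi_J(k+t)|=O(\sqrt\delta)$. This is impossible for small $\delta$.

*Step 4: The fast points cannot maintain the speed.* By Step 3 and (7),
$$\|s(j)\|\le20^{-(j-N)}F(N)\qquad(N<j\le2N).$$
Lemmas 1 and 2 give $\|g\|F(N)\le5A_g(N)/\beta=O(1/\beta)$. Condition 3 gives $2^{-N}\le\min\{\beta,\delta\}$. Therefore
$$\sum_{j=3N/2+1}^{2N}|h(j)|=O(4^{-N}/\beta)=O(\delta).$$
By (13), the same sum without absolute values is $\pi+O(\sqrt\delta)$. For small $\delta$, this is a contradiction, and (11) follows. ∎

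From now on, $\delta$, $c_1$, and $T$ are fixed as in Lemma 4.

## V. Proof of Convergence

Put
$$G(k)=\|\nabla f(x^\star(k))\|,\qquad A(k)=A_{\nabla f(x^\star(k))}(k),$$
$$\omega(t)=\sup\{\|\nabla f(y)-\nabla f(x)\|\mid x\in\mathbb L,\ \|y-x\|\le t\}.$$
If $f$ is $C^1$ and $\mathbb L$ is compact, then $\omega(t)\to0$ as $t\to0$. The following proposition transfers Lemma 4 to nonlinear functions.

**Proposition 1:** Suppose that $G(k)>0$, that $S\le\hat S$ on $[k,k+T]$, and that
$$\omega(2T\hat S)\le\frac{c_1\beta G(k)}{20N}.\tag{14}$$
Then some $k'\in(k,k+T]$ satisfies
$$A(k')\ge2A(k),\qquad\|x^\star(k')-x^\star(k)\|\le\frac{4TA(k)}{\beta G(k)}.$$

*Proof:* Let $g=\nabla f(x^\star(k))$ and $\hat\omega=\omega(2T\hat S)$. By Lemma 1, all points at iterations in $[k,k+T]$ lie within $(T+5)\hat S\le2T\hat S$ of $x^\star(k)$. Since $f(x_i(j))\ge f(x^\star(j))$, the mean value theorem and Lemmas 1 and 2 give
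$$g^\top u_i(j)\ge-5\hat\omega S(j)\ge-\frac{5\hat\omega}{\beta\|g\|}A_g(j)\ge-\frac{c_1}{4N}A_g(j).\tag{15}$$
If $A_g\le4A(k)$ throughout the interval, (15) implies (10), contradicting Lemma 4. Let $k'$ be the first iteration in the interval with $A_g(k')>4A(k)$.

For $k\le j<k'$, we have $\|s(j+1)\|\le S(j)\le4A(k)/(\beta\|g\|)$. This proves the displacement bound. Finally, $w_J$ is linear in $g$, so
$$A(k')\ge A_g(k')-\hat\omega S(k')\ge\Big(1-\frac{\hat\omega}{\beta\|g\|}\Big)A_g(k')\ge2A(k).\qquad∎$$

*Proof of Theorem 1:* By Lemma 1, $S(k)\to0$. Suppose that $G(k)\ge2\varepsilon>0$ infinitely often, and let $\Gamma=\max_{\mathbb L}\|\nabla f\|$. Choose $\hat S>0$ so small that
$$\omega(2T\hat S)\le\frac{c_1\beta\varepsilon}{20N},\qquad\omega\Big(\frac{8T\Gamma\hat S}{\beta\varepsilon}\Big)\le\varepsilon.$$
Choose $k_0$ with $G(k_0)\ge2\varepsilon$ and $S(k)\le\hat S$ for all $k\ge k_0$. Then $A(k_0)>0$, and $A(k)\le\Gamma\hat S$ for all $k\ge k_0$.

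Suppose that $k_0<\dots<k_l$ have been found with $G(k_j)\ge\varepsilon$, and with $A$ at least doubling from each to the next. Proposition 1 supplies $k_{l+1}$ with $A(k_{l+1})\ge2A(k_l)$. Summing its displacement bounds gives
$$\|x^\star(k_{l+1})-x^\star(k_0)\|\le\frac{4T}{\beta\varepsilon}\sum_{j=0}^lA(k_j)\le\frac{8T\Gamma\hat S}{\beta\varepsilon}.$$
Hence $G(k_{l+1})\ge\varepsilon$, and the construction continues forever. This contradicts the bound on $A$. ∎

To show that the steps vanish, [1, Lemma 4] treats the integer span of the spiral vectors as a discrete set. That argument requires the vectors to lie in a lattice, which we do not have. We use different arguments.

*Proof of Theorem 2:* The centers stay in $\mathbb L$, so the steps are bounded. By (2), all search points are bounded as well.

*Case 1.* The radial point satisfies $z(k+1)=(1-r)x^\star(k)+rz(k)$, and $f(x^\star(k))\le f(z(k))$. Therefore
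$$f(z(k))-f(z(k+1))\ge(1-r)f(x^\star(k))+rf(z(k))-f(z(k+1))\ge0.$$
The left side is summable, so the middle expression tends to zero. By strict convexity and compactness, $v(k):=z(k)-x^\star(k)\to0$. By (2),
$$s(k+1)=rv(k)-v(k+1).\tag{16}$$
Hence $s(k)\to0$, and Theorem 1 applies.

*Case 2.* We first specify the two null sets.

Consider all square block matrices $B(r,\rho)$ whose $n\times n$ blocks are finite integer combinations of the matrices $(r_iR_i)^j$ with $j\ge1$. There are countably many of them. Each $\det(I-B(r,\rho))$ is a polynomial in $(r,\rho)$ with value 1 at the origin. We exclude the zeros of all these polynomials, which form a null set.

Next, let $d=nm$, and let $\mathcal P$ be the space of polynomials on $\mathbb R^n$ of degree at most $d+1$. Fix a finite sequence of center indices and $d+2$ iterations within it. By (1), the centers at those iterations are linear functions $\ell_0(X),\dots,\ell_{d+1}(X)$ of the starting positions $X\in\mathbb R^d$. On the open set where these centers are distinct, consider the equations
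$$f(\ell_j(X))=f(\ell_0(X))\qquad(j=1,\dots,d+1)\tag{17}$$
in the unknowns $(X,P)$.

A polynomial in $\mathcal P$ can take arbitrary values at $d+2$ distinct points, so these equations have full rank with respect to $P$. Their solution set is empty or a $C^1$ manifold of dimension $d+\dim\mathcal P-(d+1)<\dim\mathcal P$. Its projection to $\mathcal P$ is null. We exclude the countable union of these projections.

Now suppose that $s(k)\not\to0$. Choose $k_\nu\to\infty$ with $\|s(k_\nu)\|$ bounded away from zero. Pass to a diagonal subsequence along which, for every $t\in\mathbb Z$, the positions at iteration $k_\nu+t$ converge and the center index is eventually constant.

The limit is a bounded solution of (1) defined for all $t\in\mathbb Z$, which we mark by bars. It satisfies $\bar s(0)\ne0$, and all its centers have the objective value $\lim_kf(x^\star(k))$. By the choice of $P$, it has at most $d+1$ distinct centers. Hence it has only finitely many distinct steps. (In the setting of Remark 1, apply (17) to centers with distinct $x$-components. Each $x$ gives at most two points on a level set, so the conclusion is the same.)

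Choose $t_0<0$ such that every center index occurring at or before $t_0$ also occurs at arbitrarily early times. Let $t\le t_0$ and $i=\bar i(t)$. There is $t'<t$ with $\bar u_i(t')=\bar u_i(t)=0$. Iterating (2) gives
$$\bar s(t)=-\sum_{j=1}^{t-t'-1}(r_iR_i)^j\,\bar s(t-j).$$
Stack the finitely many values of $\bar s(t)$, $t\le t_0$, into a vector $\sigma$. One such relation for each value gives $\sigma=B(r,\rho)\sigma$, with $B$ of the form above. Hence $\sigma=0$.

It follows that $\bar u_i(t_0)=(r_iR_i)^j\bar u_i(t_0-j)$ for all $i$ and all $j\ge0$. Boundedness forces every $\bar u_i(t_0)$ to vanish. The points then coincide forever, contradicting $\bar s(0)\ne0$. Thus $s(k)\to0$, and Theorem 1 applies.

*Case 3.* As usual with sufficient decrease [5],
$$\tau\sum_k\|s(k)\|^2\le f(x^\star(0))-\min_{\mathbb L}f,$$
so $s(k)\to0$. It remains to check Theorem 1 for the modified rule.

Section IV holds for any center indices. By Lemma 1, each $x_i(j)$ with $j\ge1$ is within $S(j-1)\le4S(j)$ of $x^\star(j-1)$. Hence
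$$f(x_i(j))\ge f(x^\star(j))-16\tau S(j)^2.$$
Consequently, (15) remains valid if $\omega(t)$ is replaced by $\omega(t)+\tau t$. With this replacement, the proofs of Proposition 1 and Theorem 1 are unchanged. ∎

*Proof of Theorem 3:* Put $\Delta(k)=f(x^\star(k))-f(x_\sharp)$. This sequence is nonincreasing, and
$$2\mu\Delta(k)\le G(k)^2\le2L\Delta(k),\qquad\omega(t)\le Lt.$$
Let $\gamma=c_1\beta/(80LNT)$. Call iteration $k$ *small* if $S(k)\le\gamma G(k)$, and *large* otherwise.

*Step 1: Runs of small iterations are short.* Suppose that all iterations in $[k,k+T]$ are small. Then $G(j+1)\le(1+L\gamma)G(j)$ there, so $G\le2G(k)$ on the interval. Thus (14) holds with $\hat S=2\gamma G(k)$.

Let a run of small iterations begin at $a$ and contain $[a,b]$. Proposition 1 can be applied $p=\lfloor(b-a)/T\rfloor$ times in succession. Since $A\le GS\le\gamma G^2$ on the run,
$$2^pA(a)\le2\gamma L\Delta(a).\tag{18}$$

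If $a\ge1$, then $a-1$ is large, and Lemmas 1 and 2 give
$$A(a)\ge\beta G(a)S(a)\ge\tfrac14\beta\gamma G(a)G(a-1)\ge\tfrac12\beta\gamma\mu\Delta(a).$$
Here $\Delta(a)>0$, because $a$ is small and $S(a)>0$. Thus $2^p\le4\kappa/\beta$, and the run has length at most
$$\ell=T\big(1+\log(4\kappa/\beta)\big).$$

If $a=0$, use $A(0)\ge\beta G(0)S(0)$, $2\gamma L\le\beta$, and $\Delta(0)\le G(0)\|x^\star(0)-x_\sharp\|$ in (18). This gives $2^p\le\|x^\star(0)-x_\sharp\|/S(0)$. Hence the first large iteration $k_0$ satisfies $k_0\le K_0$.

*Step 2: The radial point bounds the sum of the squared radii.* Put
$$Z(k)=f(z(k))-f(x_\sharp)\ge\Delta(k),\qquad\Phi(k)=Z(k)+\mu S(k)^2.$$
Strong convexity gives
$$Z(j+1)\le(1-r)\Delta(j)+rZ(j)-\tfrac12\mu r(1-r)\|v(j)\|^2.\tag{19}$$
Thus $Z$ is nonincreasing and $\mu\sum_{j\ge k}\|v(j)\|^2\le CZ(k)$. By (16), also $\mu\sum_{j>k}\|s(j)\|^2\le CZ(k)$.

Apply Young's convolution inequality to the recursion $S(j+1)\le\rho S(j)+\|s(j+1)\|$. We obtain
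$$\mu\sum_{j\ge k}S(j)^2\le\frac{\mu}{(1-\rho)^2}\Big(S(k)^2+\sum_{j>k}\|s(j)\|^2\Big)\le CN^2\Phi(k).\tag{20}$$

*Step 3: Linear convergence.* Let $k\ge k_0$. By Step 1, every $j\ge k$ comes at most $\ell$ iterations after either $k$ or a large iteration in $[k,j]$. At a large iteration, $\Delta\le S^2/(2\mu\gamma^2)$. Therefore (20) gives
$$\sum_{j\ge k}\Delta(j)\le(\ell+1)\Big(1+\frac{CN^2}{\mu^2\gamma^2}\Big)\Phi(k).$$
By (19),
$$(1-r)\sum_{j\ge k}Z(j)\le Z(k)+\sum_{j\ge k}\Delta(j).$$
Since $(\mu\gamma)^{-2}\le C\kappa^2N^4/\beta^2$, these bounds and (20) show that
$$\Psi(k):=\sum_{j\ge k}\Phi(j)\le K\Phi(k).$$
Hence $\Psi(k+1)=\Psi(k)-\Phi(k)\le(1-1/K)\Psi(k)$.

By (20) and the monotonicity of $Z$, we have $\Phi(k_0)\le CN^2\Phi(0)\le KE$. So $\Psi(k_0)\le K^2E$, and (6) follows for $k\ge k_0$. For $k<k_0$, it follows from $\Delta(k)\le E$. ∎

## VI. Settings and Verifications

Condition 3 can be met as soon as $\beta$ is known. We give two settings for Conditions 1 and 2. Both use the identity
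$$w_J(g,a+Jb)=(g^\top a+\mathrm i\,g^\top b)+(g^\top Jb-\mathrm i\,g^\top Ja).\tag{21}$$
Suppose that a distribution of $J$ is invariant under $J\mapsto-J$ and satisfies
$$\mathbb E(g^\top Jb)^2=\frac{\|g\|^2\|b\|^2-(g^\top b)^2}{n-1}\qquad(g,b\in\mathbb R^n).\tag{22}$$
The second bracket in (21) then has mean zero, and
$$\mathbb E|w_J(g,a+Jb)|^2\ge\frac1n\|g\|^2\big(\|a\|^2+\|b\|^2\big).\tag{23}$$

### A. An Explicit Setting

Partition the pairs of coordinates into $n-1$ perfect matchings, as in a round-robin tournament. Take a Sylvester–Hadamard matrix of order $q$, where $n/2\le q<n$. Let $R_{i,j}(\varphi)$ denote the rotation of the $(i,j)$ coordinate plane through $\varphi$.

For each matching $\{(i_l,j_l)\}_{l=1}^{n/2}$ and each row $(\epsilon_1,\dots,\epsilon_q)$ of that matrix, include
$$J=\prod_{l=1}^{n/2}R_{i_l,j_l}(\epsilon_l\pi/2)$$
and $-J$ in $\mathcal J$. Choose any $a_0$ and any $b_0\ne0$, and put $x_J(0)=a_0+Jb_0$. Start each fast point at a slow point.

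**Proposition 2:** This setting satisfies Conditions 1 and 2 with $m<4n^2$ and $\beta=(2n)^{-1/2}$. For $n=2$, it uses five points.

*Proof:* We have $m=4q(n-1)+1$. The columns of the Hadamard matrix are orthogonal, and each pair of coordinates occurs in exactly one matching. The mean of $(g^\top Jb)^2$ over $\mathcal J$ is therefore
$$\frac1{n-1}\sum_{i<j}(g_ib_j-g_jb_i)^2,$$
which gives (22). Apply (23) to $a_0+a$ and $b_0+b$, and use $\|a+Jb\|^2\le2(\|a\|^2+\|b\|^2)$. This proves (4). ∎

Here $e^{\theta J}=\prod_lR_{i_l,j_l}(\epsilon_l\theta)$ and $R_{i,j}(-\theta)=R_{i,j}(\theta)^{N-1}$. Thus this setting uses composite rotation matrices of the form defined in [1, (2)].

### B. A Setting With $O(n)$ Points

Fix one matrix $J_0$ with $J_0^\top=-J_0$ and $J_0^2=-I_n$. Draw $p$ independent uniformly distributed orthogonal matrices $U_l$, and let $\mathcal J$ consist of the matrices $\pm U_lJ_0U_l^\top$.

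Draw the slow points independently from a normal distribution with any mean and any covariance $\sigma^2I_n$, $\sigma>0$. Start each fast point at a slow point. These choices are made once, before the objective is given.

**Proposition 3:** There are absolute constants $C\in\mathbb N$ and $c>0$ such that, for $p=Cn$, Conditions 1 and 2 hold with $\beta=c/\sqrt n$ with probability at least $1-e^{-n}$.

*Proof:* By invariance, assume that the normal distribution is standard. Take one member of each pair $\pm J$ together with its slow point. This gives $p$ independent samples $(J,x)$.

Fix $a$, $b$, and a unit vector $g$. The vector $Jg$ is uniform on the unit sphere of $g^\perp$, so (22) holds. Given $J$, the real and imaginary parts of $w_J(g,x)$ are independent standard normal variables. Hence $W=w_J(g,x+a+Jb)$ satisfies
$$\mathbb E|W|^2\ge2+\frac{\|a\|^2+\|b\|^2}{n}.$$

The variable $W$ is the sum of $w_J(g,x)$ and the two brackets in (21). These three terms are orthogonal in $L^2$. Each has $L^4$ norm at most an absolute multiple of its $L^2$ norm, by the fourth moments of normal variables and of spherical coordinates. Thus $\mathbb E|W|^4\le C(\mathbb E|W|^2)^2$. By the Paley–Zygmund inequality, the event
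$$2n|W|^2\ge2n+\|a\|^2+\|b\|^2\tag{24}$$
has probability at least an absolute constant.

Inequality (24) is polynomial of degree at most 8 and has $3n$ parameters $(g,a,b)$. By Lemmas A and B in the Appendix, $Cn$ samples suffice for the following to hold with probability at least $1-e^{-n}/2$: for every unit $g$ and every $a,b$, some sample satisfies (24).

By the normal tail bound, with probability at least $1-e^{-n}/2$ all slow points have norm $O(\sqrt n)$. In that case,
$$\max_J\|x_J(0)+a+Jb\|^2=O\big(n+\|a\|^2+\|b\|^2\big).$$
Together with (24), this proves (4). ∎

**Corollary 1:** For every even $n$, there is one constant setting with $O(n)$ search points, together with an initial placement, that has the following property. For every $f$ as in Theorem 3 and every $\varepsilon\in(0,1)$, the error $f(x^\star(k))-f(x_\sharp)$ is at most $\varepsilon E$ after
$$\tilde O\Big(n\kappa^2\log\frac2\varepsilon+\log\Big(2+\frac{\|x^\star(0)-x_\sharp\|}{S(0)}\Big)\Big)$$
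iterations. The same holds after any translation or scaling of the placement.

*Proof:* Combine Proposition 3 and Theorem 3, using the least $N$ allowed by Condition 3. ∎

**Remark 2:** For fixed $\kappa$, this is $\tilde O(n^2)$ evaluations per digit. Up to logarithms, it matches the dimension dependence proved in [6] for direct search with explicit step-size control.

The factor $n$ in the iteration count is optimal up to logarithms for swarms of polynomial size, by a counting argument of the kind used in [13]. For fixed settings and initial points, at most $m^{k+1}$ centers are possible at iteration $k$. To come within $\varepsilon$ of the minimizer of every function $\|x-a\|^2$ with $\|a\|\le1$, one therefore needs $m^{k+1}\ge\varepsilon^{-n}$.

## VII. Conclusion

Contracting spirals can regulate their own scale. When the points share one constant setting, the distance the search can travel is bounded in advance. With the slow and fast spirals constructed here, the swarm expands whenever it becomes too small for the slope on which it lies. This excludes premature convergence on $C^1$ functions with a compact initial level set, and gives linear convergence on smooth strongly convex functions.

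The constant $\delta$ is very small and has not been optimized, and we report no numerical experiments. For nonconvex functions, the conclusions concern stationarity rather than global optimality. We also do not know whether the exceptional functions in case 2 of Theorem 2 can be removed without changing the acceptance test.

## Appendix

**Lemma A [14]:** Consider a family of subsets of a Euclidean space indexed by $d$ real parameters. Suppose that membership is decided by one polynomial inequality of degree at most 8 in the parameters and the point. Then the family has Vapnik–Chervonenkis dimension $O(d)$.

**Lemma B [15]:** Let such a family have Vapnik–Chervonenkis dimension at most $d\ge1$, and let $\alpha,\zeta\in(0,1)$. There is a constant $C_\alpha$, depending only on $\alpha$, with the following property. For any distribution, with probability at least $1-\zeta$, an independent sample of size at least $C_\alpha(d+\log(1/\zeta))$ meets every member of the family whose probability is at least $\alpha$.
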